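\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sreg}{\Sigma_{\mathrm{reg}}}
\newcommand{\Ssing}{\Sigma_{\mathrm{sing}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Lyapunov potentials and the limits of robust local boundary feedback for hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty and Thein stabilize a symmetric hyperbolic system from the boundary of a domain $\Omega\subset\R^d$ whenever a linear matrix inequality for its Jacobians is feasible. We ask what remains possible when it is not. We treat constant Jacobians in dimension $d\ge2$ and static, linear, dissipative feedback that acts pointwise on the boundary. Decay estimates are required to persist under small smooth changes of the wave speed. Under a condition on the largest eigenvalue, which holds for all constantly hyperbolic systems and for almost all systems, we prove a dichotomy. If the inequality is feasible, every decay rate is attained. If it is not, the rate exceeds the maximal interior damping by at most $c\,|\partial\Omega|/|\Omega|$, where $c$ depends only on the Jacobians. The inequality is therefore necessary and sufficient for this kind of stabilization to be possible for every source term. We give an explicit constant for the planar barotropic Euler equations.
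\end{abstract}

\section{Introduction}
Boundary stabilization of hyperbolic systems on an interval is well understood, see \cite{BC}. If there is no source term and no speed vanishes, the problem has an obvious solution: set the incoming characteristic variables to zero, and every state comes to rest in finite time. The known limits of proportional feedback are caused by source terms \cite{BC,GHW}.

For symmetric systems in several dimensions, Herty and Thein \cite{HT} use the Lyapunov function $\int_\Omega|w|^2e^{\mu}\,\dd x$. It decays if $\nabla\mu$ solves a linear matrix inequality (LMI), and $\mu$ is then called a feasible Lyapunov potential. A version that includes the source term covers the relaxation systems of \cite{YY}, see \cite{HT2}. A potential also yields exact controllability \cite{LLWY}, and related weights are used for quasilinear systems in \cite{Yang}. In these works the inequality is a sufficient condition.

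The LMI is restrictive. For the Euler equations it says that the flow is supersonic. It also gives a great deal. Multiplying $\mu$ by a large constant produces any decay rate in the presence of any source term, and no boundary point needs information from another one. This suggests the following question.
\begin{quote}
\emph{Is the LMI an artifact of the chosen Lyapunov function, or does it single out the systems for which local feedback can achieve every decay rate?}
\end{quote}
For $d=1$ it is an artifact, since it already fails for two uncoupled waves of opposite directions. We show that for $d\ge2$ the second alternative holds. We assume constant Jacobians, a generic condition on the largest eigenvalue, and static linear dissipative feedback, and we count only rates that survive small smooth changes of the wave speed. Without a potential, such rates obey a bound that is independent of the feedback and involves the domain only through the ratio of surface to volume. To our knowledge no such converse to \cite{HT} was known.

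The closest earlier results concern the wave equation. Perfect absorption at a flat boundary requires a nonlocal condition \cite{EM}. Waves concentrated on reflected rays limit the decay \cite{Ral69}, and for a given boundary condition the losses along rays govern the high-frequency spectrum \cite{KT,Gal}. Averaging these losses over the billiard flow is Sabine's argument from room acoustics \cite{Joyce}, where it is also known that a locally reacting wall cannot absorb a diffuse sound field completely \cite{Kut}. We use these ideas together with Gaussian beams \cite{Ral82}.

For general systems two further arguments are needed. First, the mean logarithmic loss at a reflection has to be bounded uniformly over all feedback laws and all normal directions, including the characteristic ones. We deduce this from the fact that analytic continuation through grazing incidence turns the reflection coefficient into its reciprocal. Second, a reflection creates waves of other families. These branch again, cf.\ \cite{SV}, and might return to cancel the wave being followed. At high frequency a small change of speed acts as an arbitrary phase shift, an observation familiar from Silkowski's criterion in one dimension, see \cite{CBN}. The maximum principle converts these phase shifts into absorbers for the unwanted waves.

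The result is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:euler} treats the barotropic Euler equations.

\section{Local Feedback for Multi-Dimensional Linear Hyperbolic Balance Laws}\label{sec:main}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outward normal $\nu(x)$. We study
\begin{equation}\label{eq:sys}
\partial_tw+Pw=0,\qquad P=\sum_{k=1}^dA^{(k)}\partial_{x_k}+B(x).
\end{equation}
The Jacobians $A^{(k)}$ are constant real symmetric $n\times n$ matrices, and $B\in C^\infty(\overline\Omega;\R^{n\times n})$. The \emph{maximal interior damping} $\beta\in\R$ is the maximum over $\overline\Omega$ of the largest eigenvalue of $B^{sym}=(B+B^T)/2$.

Put $A(\xi)=\sum_k\xi_kA^{(k)}$. Let $\lambda(\xi)$ be its largest eigenvalue, $E(\xi)$ the corresponding eigenspace, and $n_-(\xi)$ the number of its negative eigenvalues. The function $\lambda$ is convex and positively homogeneous. After scaling, the LMI of \cite{HT} asks for $m\in\R^d$ with
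\begin{equation}\label{eq:lmi}
I+A(m)\le0 ,
\end{equation}
and the positive multiples of $m\cdot x$ are then Lyapunov potentials. Thus \eqref{eq:lmi} is feasible exactly when $\min_{\Sph}\lambda<0$.

Let $p$ be the minimum of $\dim E$ on $\Sph$. The set $Z=\{\xi\in\Sph:\dim E(\xi)>p\}$ is compact and semialgebraic. We assume:
\begin{itemize}
\item[(H1)] $Z$ has codimension at least two in $\Sph$. For $d=2$ this means $Z=\emptyset$.
\item[(H2)] If $\min_{\Sph}\lambda=0$, then the minimum is attained at some point outside $Z$.
\end{itemize}

\begin{rem}
Constantly hyperbolic systems have $Z=\emptyset$ and satisfy both conditions. So does almost every tuple of Jacobians. Indeed, symmetric matrices with a repeated eigenvalue form a set of codimension two, and for $\xi\ne0$ the map from tuples to $A(\xi)$ is linear and onto. Counting the dimensions of fibers gives (H1) for almost every tuple. Further, for the tuple $(A^{(k)}-b_kI)_k$ the minimum in (H2) is zero only if $b$ lies on the boundary of the convex set with support function $\lambda$. This is a null set.
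\end{rem}

We suppose that $\partial\Omega$ has a relatively open subset $\Gamma$ of full measure which is of class $C^\infty$ and on which $n_-(\nu(x))$ is locally constant. Polytopes and balls are examples. The boundary may be characteristic.

\begin{defi}
A subspace $N\subset\R^n$ is \emph{admissible} for $\nu\in\Sph$ if it has codimension $n_-(\nu)$ and $w^TA(\nu)w\ge0$ on $N$. A \emph{local feedback} is a boundary condition
\[
w(t,x)\in N(x),\qquad x\in\Gamma,
\]
where $N(x)$ is admissible for $\nu(x)$ and depends smoothly on $x\in\Gamma$.
\end{defi}

Equivalently, the incoming characteristic variables at $x$ are a linear function of the outgoing ones at $x$, and the boundary inequality of \cite{HT} holds pointwise. The weight $e^\mu$ cancels from this inequality. Zero incoming data are one example. Piecewise smooth gains are allowed, since closed null sets may be removed from $\Gamma$.

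Corners and changes of rank make uniqueness of solutions a separate problem, cf.\ \cite{Rauch,HR}. Our bound will hold for every realization with an energy inequality. Let $\mathcal D_N$ consist of the smooth functions with compact support in $\Omega\cup\Gamma$ that satisfy the boundary condition. Write $\langle u,w\rangle_\mu=\int_\Omega u^Tw\,e^\mu\,\dd x$.

\begin{defi}
A \emph{closed loop} for $N$ is a generator $G$ of a $C_0$-semigroup on $L^2(\Omega)^n$ which extends $-P|_{\mathcal D_N}$ and satisfies
\begin{equation}\label{eq:energy}
\langle Gw,w\rangle_\mu\le\omega\langle w,w\rangle_\mu,\qquad w\in D(G),
\end{equation}
for some $\mu\in C^1(\overline\Omega)$ and $\omega\in\R$. A number $\gamma\in\R$ is a \emph{robust decay rate} of $G$ if there are $M\ge1$, $s\in\mathbb N$ and $\delta\in(0,1/2]$ such that
\begin{equation}\label{eq:robust}
\|e^{tG_V}\|\le Me^{-\gamma t},\qquad G_V=(1+V)^{-1}G,
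\end{equation}
for all $t\ge0$ and all real scalar $V\in C_c^\infty(\Omega)$ with $\|V\|_{C^s}\le\delta$.
\end{defi}

Closed loops exist by Phillips' theorem \cite{Phil}: a densely defined dissipative operator on a Hilbert space has an extension that generates a contraction semigroup. The operator $G_V$ is a generator by the Lumer--Phillips theorem, applied with the weight $(1+V)e^\mu$. It describes the system $(1+V)\partial_tw+Pw=0$, in which all speeds are divided by $1+V(x)$ and the feedback is unchanged.

\begin{thm}\label{thm:main}
Let $d\ge2$ and let the constant symmetric Jacobians satisfy \textup{(H1)} and \textup{(H2)}.
\begin{itemize}
\item[(a)] If \eqref{eq:lmi} is feasible, then for every $B$, every local feedback and every $\gamma>0$ there is a closed loop with robust decay rate $\gamma$.
\item[(b)] If \eqref{eq:lmi} is not feasible, there is a finite constant $c_A\ge0$, depending only on the Jacobians, with the following property. For all $\Omega$ and $B$ as above, every robust decay rate of every closed loop of every local feedback satisfies
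\begin{equation}\label{eq:bound}
\gamma\le\beta+c_A\frac{|\partial\Omega|}{|\Omega|}.
\end{equation}
\end{itemize}
\end{thm}

Part (a) is the estimate of \cite{HT} in the present setting, and (b) is the new statement. Applying (b) to $B=0$, and to $B=-bI$ with $b$ large, answers the question of the introduction.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, and for any fixed $\Omega$ as above, the following are equivalent.
\begin{itemize}
\item[(i)] The LMI \eqref{eq:lmi} is feasible.
\item[(ii)] For $B=0$, local feedback achieves arbitrarily large robust decay rates.
\item[(iii)] For every $B$, some local feedback achieves a positive robust decay rate.
\end{itemize}
\end{cor}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
For (a), take $\mu=\theta\,m\cdot x$ with $\theta=4\gamma+2\|B\|_\infty$. For $w\in\mathcal D_N$, integration by parts gives
\[
-2\langle Pw,w\rangle_\mu=-\int_\Gamma w^TA(\nu)w\,e^\mu\,\dd S+\langle(\theta A(m)-2B)w,w\rangle_\mu\le-4\gamma\langle w,w\rangle_\mu .
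\]
Phillips' theorem provides a closed loop that satisfies \eqref{eq:energy} with $\omega=-2\gamma$. If $|V|\le1/2$, then $\int_\Omega(1+V)|w|^2e^\mu\,\dd x$ decays at least like $e^{-2\gamma t}$ along $e^{tG_V}$. This proves (a).

For (b) we follow a wave of the fastest family through many reflections. We bound its mean loss at one reflection, select a ray with at most average losses, and construct solutions along that ray. We assume $\min_{\Sph}\lambda>0$. The case of a zero minimum is settled at the end of Section~\ref{sec:beams}.

Near a point where an eigenvalue $\lambda_*$ of $A(\xi)$ has constant multiplicity, both $\lambda_*$ and its eigenprojector $\Pi_*$ are analytic, and
\begin{equation}\label{eq:group}
\Pi_*A(\zeta)\Pi_*=(\zeta\cdot\nabla\lambda_*)\,\Pi_*\qquad\text{for all }\zeta .
\end{equation}
The vector $\nabla\lambda_*$ is the velocity of the corresponding wave.

\subsection{Estimating the Reflection Coefficient}
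The set $K=\{\lambda\le1\}$ is a compact convex body with $0$ in its interior. Let $\Sigma=\partial K$, let $\Ssing$ consist of the points of $\Sigma$ whose direction lies in $Z$, and put $\Sreg=\Sigma\setminus\Ssing$. By (H1), $\Sreg$ is a connected analytic hypersurface, dense and of full measure in $\Sigma$.

Fix $\nu\in\Sph$ and let $D_\nu\subset\nu^\perp$ be the orthogonal projection of the interior of $K$. For $\eta\in D_\nu$ choose an interior point $\xi_0$ of $K$ on the line $\eta+\R\nu$. Since $I-A(\xi_0)>0$, simultaneous diagonalization of this matrix and $A(\nu)$ gives
\begin{equation}\label{eq:modes}
\R^n=\ker A(\nu)\oplus\bigoplus_z\ker\bigl(I-A(\xi_0+z\nu)\bigr),
\end{equation}
where $z$ runs through finitely many real nonzero roots. The summands are orthogonal for the quadratic form $A(\nu)$. On the summand belonging to $z$, this form is definite with the sign of $z$.

The smallest positive root and the largest negative root give the points $\xi^+$ and $\xi^-$ where the line meets $\Sigma$. They describe the outgoing and the incoming wave of the fastest family. We call the waves belonging to the other negative roots \emph{side waves}, and write $F$ for the sum of their spaces in \eqref{eq:modes}.

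Let $N$ be admissible for $\nu$. The form $A(\nu)$ is negative definite on $E(\xi^-)\oplus F$, which has dimension $n_-(\nu)$. Hence
\begin{equation}\label{eq:split}
\R^n=N\oplus E(\xi^-)\oplus F .
\end{equation}
There is thus a unique linear map $R:E(\xi^+)\to E(\xi^-)$ with $e+Re\in N\oplus F$. If both $\xi^\pm$ lie in $\Sreg$, we put $v^\pm=\nabla\lambda(\xi^\pm)$ and define the \emph{reflection coefficient}
\begin{equation}\label{eq:r}
r(\nu,N,\eta)=|\det R|^{2/p}\,\frac{|v^-\cdot\nu|}{|v^+\cdot\nu|},
\end{equation}
with the determinant taken in orthonormal bases. On the remaining null set of $D_\nu$ we put $r=0$. By \eqref{eq:group} and the sign condition on $N$ we have $0\le r\le1$.

\begin{lem}\label{lem:refl}
The supremum $C_0$ of $\int_{D_\nu}\log(1/r)\,\dd\eta$ over all $\nu\in\Sph$ and all admissible $N$ is finite.
\end{lem}

\begin{proof}
\emph{Step 1. The outgoing and incoming parts of $\Sigma$ are joined.}
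Let $\Sigma_\nu$ be the set of $\xi\in\Sigma$ for which $\xi+\R\nu$ misses $\Ssing$. This is an open condition in $(\xi,\nu)$. We claim that
\begin{equation}\label{eq:inj}
E(\xi)\cap\ker A(\nu)=\{0\}\qquad\text{for }\xi\in\Sigma_\nu .
\end{equation}
Otherwise $1$ is an eigenvalue along the whole line. Near a point of $\Sreg$, all eigenvalues other than $\lambda$ are less than $1$. The intersection of the line with $\Sigma$ would then be nonempty, compact and open in the line, which is impossible.

If $\xi\in\Sigma_\nu$ and $\nu\cdot\nabla\lambda(\xi)=0$, then $A(\nu)e\perp E(\xi)$ for each unit vector $e\in E(\xi)$. Second order perturbation theory and \eqref{eq:inj} give
\begin{equation}\label{eq:curv}
\partial_\nu^2\lambda(\xi)=2\,(A(\nu)e)^T(I-A(\xi))^{-1}A(\nu)e>0,
\end{equation}
with the inverse taken on $E(\xi)^\perp$. So $\nu\cdot\nabla\lambda$ changes sign on $\Sigma$ at such a point.

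The projection of $\Ssing$ to $\nu^\perp$ has dimension at most $d-3$. It therefore neither disconnects $D_\nu$ nor covers $\partial D_\nu$. The points $\xi^+$ and the points $\xi^-$ thus form two connected subsets of $\Sigma_\nu$. The rest of $\Sigma_\nu$ lies over $\partial D_\nu$, is nonempty, and belongs to the closure of both subsets by \eqref{eq:curv}. Hence $\Sigma_\nu$ is connected.

\emph{Step 2. Analytic continuation.}
For a direction $\nu'$ and an admissible $N$, define $\rho$ almost everywhere on $\Sigma_{\nu'}$ by
\[
\rho(\xi^+)=r^p,\qquad\rho(\xi^-)=r^{-p}\in[1,\infty].
\]
Fix $\xi_*\in\Sigma_\nu$, and use the projection to the tangent plane at $\xi_*$ as a coordinate $y\in\R^{d-1}$ on $\Sigma$. We show that there is a coordinate ball $U$ around $\xi_*$ with the following property. For all $\nu'$ near $\nu$ and all $N$ admissible for $\nu'$, either $\rho=\infty$ almost everywhere on $U$, or $\rho$ extends meromorphically to the complex ball $U^\C$ with the same center and radius.

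Let $\xi'$ be the other end of the chord of $K$ through $\xi$ in direction $\nu'$, with $\xi'=\xi$ for a tangent line. It is analytic in $(\xi,\nu')$ near $(\xi_*,\nu)$ by the implicit function theorem. In the tangent case one applies that theorem to $(\lambda(\xi+z\nu')-1)/z$ and uses \eqref{eq:curv}. So $\xi'$, and analytic orthonormal frames of $E(\xi)$ and $E(\xi')$, extend holomorphically to a fixed ball $U^\C$.

To extend $F$, let $z_1\le0$ be the least real number with $\xi_*+z_1\nu\in K$. Choose $z_*<z_1$ so close to $z_1$ that, for $z\in[z_*,z_1]$, the $n-p$ lowest eigenvalues of $A(\xi_*+z\nu)$ are less than $1$ and $\lambda$ has multiplicity $p$. Consider the pencil
\[
\mathcal M(z)=I-A(\xi)-zA(\nu').
\]
For real $(\xi,\nu')$ near $(\xi_*,\nu)$, the side waves belong exactly to the roots of $\det\mathcal M$ to the left of $z_*$. For complex $\xi$ near $\xi_*$ and real $\nu'$ near $\nu$, \eqref{eq:inj} gives
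\begin{equation}\label{eq:coerc}
\re\,e^*(I-A(\xi))e+|A(\nu')e|^2\ge c>0\qquad(e\in\C^n,\ |e|=1).
\end{equation}
Let $\mathcal M(z)e=0$ with $|e|=1$. We draw three conclusions.
\begin{itemize}
\item At $(\xi_*,\nu)$ the root $z$ is real. Otherwise $e^*A(\nu)e=e^*(I-A(\xi_*))e=0$. Then $(I-A(\xi_*))e=0$ and hence $A(\nu)e=0$, contrary to \eqref{eq:coerc}.
\item If $\re z=z_*$, then $|z|$ is bounded uniformly. Indeed, $|A(\nu')e|\le C/|z|$, and the first term in \eqref{eq:coerc} equals $z_*\,e^*A(\nu')e$.
\item For fixed $\nu'$, the degree of $\det\mathcal M$ in $z$ does not depend on $\xi$, since the compression of $I-A(\xi)$ to $\ker A(\nu')$ is invertible.
\end{itemize}
By the first two points, no root lies on $\re z=z_*$ for $(\xi,\nu')$ in a fixed neighborhood of $(\xi_*,\nu)$. By the third, no root escapes to infinity as $\xi$ varies. The Riesz projector $-\frac1{2\pi i}\oint\mathcal M(z)^{-1}A(\nu')\,\dd z$ for the roots with $\re z<z_*$ is therefore holomorphic on a fixed ball $U^\C$. Its range extends $F$.

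Let the names of the spaces stand for frames. The definition of $R$ gives
\begin{equation}\label{eq:rho}
\rho(\xi)=\frac{\det\bigl(N,F,E(\xi)\bigr)^2}{\det\bigl(N,F,E(\xi')\bigr)^2}
\left(-\frac{\nu'\cdot\nabla\lambda(\xi')}{\nu'\cdot\nabla\lambda(\xi)}\right)^{p}
\end{equation}
at both ends of a chord. The quotient does not depend on the frames of $N$ and $F$. At real transversal points one of the two determinants is nonzero by \eqref{eq:split}. If the lower one vanishes identically, then $\rho=\infty$ almost everywhere on $U$. Otherwise \eqref{eq:rho} is the required extension.

\emph{Step 3. The coefficient cannot become uniformly small on a ball.}
For $0<\sigma<1$, let $a(\sigma)$ be the supremum, over all $\nu$ and $N$, of the radii of balls in $D_\nu$ on which $r\le\sigma$. Put $a(\sigma)=0$ if there are none. We claim that $a(\sigma)\to0$ as $\sigma\to0$.

If not, there are $\nu_j\to\nu$, admissible $N_j$, and convergent balls in $D_{\nu_j}$ of a fixed radius on which $r\le1/j$. The corresponding functions $\rho_j$ then tend to $0$ on one nonempty open subset of $\Sigma_\nu$, and to $\infty$ on the opposite one.

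Cover $\Sigma_\nu$ by countably many balls $U$ from Step 2. By the Tarski--Seidenberg theorem \cite{BCR}, $r$ and $\rho$ are semialgebraic jointly in all their variables, including $\nu'$ and $N$. So, unless $\rho_j=\infty$ almost everywhere on $U$, there is a nonzero polynomial $Q_j$ of degree bounded independently of $j$ such that
\[
Q_j(y,\rho_j(y))=0 .
\]
This identity extends to $U^\C$. Normalize the $Q_j$ and take a diagonal subsequence. We may then assume for each $U$ that either $\rho_j=\infty$ almost everywhere for all large $j$, or $Q_j\to Q\ne0$.

In the second case let $q(y)$ be the leading coefficient of $Q$ in its last variable. Take $y_1,y_2\in U$ outside the zeros of $q$ and the zeros of all denominators in \eqref{eq:rho}. This excludes a null set. The complement of a proper complex analytic subset of a domain is connected. So both points lie in a connected open set $W$ that is relatively compact in $U^\C\setminus\{q=0\}$.

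For every sufficiently large $b$, the polynomial $Q$ has no zero on $\overline W\times\{|\rho|=b\}$, and neither has $Q_j$ for large $j$. The set $W$ remains connected when the zeros of the $j$th denominator are removed. Hence $|\rho_j(y_1)|-b$ and $|\rho_j(y_2)|-b$ have the same sign for large $j$.

Consequently, on each $U$ the function $\limsup_j\rho_j$ is either finite almost everywhere or infinite almost everywhere. As $\Sigma_\nu$ is connected, the same alternative holds throughout $\Sigma_\nu$. This contradicts the two limits found above.

\emph{Step 4. Integration.}
The function $a$ is semialgebraic and tends to $0$, so its Puiseux expansion gives $a(\sigma)\le C\sigma^\alpha$ for some $\alpha>0$. The sets $X=\{\eta\in D_\nu:r\le\sigma\}$ form a bounded semialgebraic family. The boundary of each one therefore lies in the zero set of a nonzero polynomial on $\nu^\perp$ of uniformly bounded degree. Every point of $X$ is within distance $a(\sigma)$ of this zero set.

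By Wongkew's theorem \cite{Won}, the $h$-neighborhood of such a zero set meets a fixed ball in volume at most $Ch$, where $C$ depends only on the degree, the dimension and the radius. Thus $|X|\le C\sigma^\alpha$ uniformly, and
\[
\int_{D_\nu}\log\frac1r\,\dd\eta=\int_0^1|\{r\le\sigma\}|\,\frac{\dd\sigma}\sigma\le\frac C\alpha .\qedhere
\]
\end{proof}

\subsection{Estimating the Loss along a Ray}
We will prove \eqref{eq:bound} with
\begin{equation}\label{eq:cA}
c_A=\frac{C_0}{2d\,|K|}.
\end{equation}
A \emph{broken ray} carries a wave vector $\xi\in\Sreg$ and moves through $\Omega$ with velocity $\nabla\lambda(\xi)$. It meets $\partial\Omega$ only in $\Gamma$ and transversally, and there its wave vector jumps from $\xi^+$ to $\xi^-$. This is a Minkowski billiard, cf.\ \cite{GT}.

We call a reflection \emph{regular} if the eigenvalue of each side wave has constant multiplicity near its wave vector. By \eqref{eq:group}, each side wave then has a velocity pointing strictly into $\Omega$. It defines a \emph{side ray} that starts at the reflection point.

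\begin{lem}\label{lem:ray}
Let $\gamma_1>c_A|\partial\Omega|/|\Omega|$ and $M\ge1$. There is a broken ray of some duration $T>0$, with both endpoints in $\Omega$ and finitely many reflections, all regular, whose coefficients $r_i$ satisfy
\begin{equation}\label{eq:ray}
\prod_ir_i^{1/2}>Me^{-\gamma_1T}.
\end{equation}
Moreover, a short initial segment of each side ray meets the path of the broken ray in $\overline\Omega$ only at its starting point.
\end{lem}

\begin{proof}
\emph{Step 1. Averaging.}
Give $\mathcal P=\{(x,\eta):x\in\Gamma,\ \eta\in D_{\nu(x)}\}\subset T^*\Gamma$ the finite measure $\dd S\,\dd\eta$. Leave $x$ with wave vector $\xi=\xi^-$ and velocity $v=\nabla\lambda(\xi)$. Let $\ell$ be the time until the next boundary point $x'$, and let $\eta'$ be the projection of $\xi$ to $\nu(x')^\perp$. Put $\Phi(x,\eta)=(x',\eta')$.

In the variables $(x,\xi)$ the measure is $|v\cdot\nu|\,|v|^{-1}\dd S(x)\,\dd S(\xi)$. For fixed $\xi$, the area formula shows that almost every line parallel to $v$ meets $\partial\Omega$ in finitely many points, all in $\Gamma$ and all transversally. Also $|v\cdot\nu|\,|v|^{-1}\dd S(x)$ is the measure of the projection to $v^\perp$. Hence $\Phi$ is a measure preserving bijection up to null sets. Since $\xi\cdot v=1$, the divergence theorem gives
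\[
\int_{\mathcal P}\ell=|\Omega|\int_\Sigma\frac{\xi\cdot v}{|v|}\,\dd S(\xi)=d\,|K|\,|\Omega| .
\]
The map $\Phi$ is smooth near almost every point. It is symplectic, because $\ell=\xi\cdot(x'-x)$ and $v\cdot\dd\xi=0$ imply $\dd\ell=\eta'\cdot\dd x'-\eta\cdot\dd x$.

By Lemma~\ref{lem:refl} and \eqref{eq:cA}, the function $2\gamma_1\ell+\log r$ is integrable on $\mathcal P$ and has positive integral. By Birkhoff's theorem its sums along the orbits of $\Phi$ tend to $+\infty$ on a set of positive measure. The times $\ell$ are bounded, since $|v|\ge1/|\xi|$. A sufficiently long piece of such an orbit, begun and ended at midpoints of chords, therefore satisfies \eqref{eq:ray}. It remains to show that almost every orbit has the other properties.

The number of distinct eigenvalues of $A(\xi)$ is maximal outside a proper algebraic cone, and there all multiplicities are locally constant. Each half-line from the origin meets
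\[
\mathcal V=\{\xi\in\R^d:\det(I-A(\xi))=0\}
\]
in finitely many points. So the cone meets $\mathcal V$ in a set of dimension at most $d-2$, whose projection to any $\nu^\perp$ is null. Almost every reflection is therefore regular.

\emph{Step 2. No translate $\Sigma+h$ with $h\neq0$ is contained in $\mathcal V$.}
Suppose one is. The interior of $K$ misses $\mathcal V$, hence it misses the boundary of $K+h$. It is not contained in $K+h$, so it is disjoint from $K+h$. In particular $\lambda(-h)>1$.

On $\Sreg$ consider the function
\[
(\xi+h)\cdot\nabla\lambda(\xi)=1+h\cdot\nabla\lambda(\xi).
\]
It approaches $1+\lambda(h)>0$ as the direction of $\xi$ tends to that of $h$, and $1-\lambda(-h)<0$ as it tends to that of $-h$. It therefore vanishes somewhere on $\Sreg$. This gives a smooth curve $\zeta(t)$ in $\Sreg+h\subset\mathcal V$ with $\zeta'(0)=\zeta(0)$. But $A(\zeta(t))=(1+t)A(\zeta(0))+o(t)$ does not have the eigenvalue $1$ for small $t\ne0$, a contradiction.

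\emph{Step 3. Side rays leave the path.}
Chords that do not end at a given reflection point stay at a positive distance from it. So it suffices to show that, for almost every orbit, no side ray is parallel to a chord that ends at its starting point.

Otherwise there are an integer $k$, possibly zero, and a set $X\subset\mathcal P$ of positive measure with the following property. On $X$ we have $\Phi^k(x,\eta)=(x,\eta')$, and one side velocity at $(x,\eta)$ is parallel to $v^+$ or $v^-$ at $(x,\eta')$. Shrinking $X$, we fix the side wave and the sign, and assume that all maps involved are smooth near $X$.

Write the two wave vectors as $\eta+z(x,\eta)\nu$ and $\eta'+z^\pm(x,\eta')\nu$. The velocities are normal to these graphs. Hence
\begin{equation}\label{eq:parallel}
\nabla_\eta z(x,\eta)=(\nabla_\eta z^\pm)(x,\eta')\qquad\text{on }X .
\end{equation}
If a smooth function vanishes on $X$, then all its derivatives vanish almost everywhere on $X$. We apply this first to the base component of $\Phi^k$ minus $x$. Since $\Phi^k$ is symplectic, we obtain $\partial\eta'/\partial\eta=I$ almost everywhere on $X$. We then apply it to this identity and to \eqref{eq:parallel}.

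At a suitable point $(x,\eta_0)$, with image $(x,\eta_0')$, the functions $\nabla_\eta z(x,\eta)$ and $(\nabla_\eta z^\pm)(x,\eta+\eta_0'-\eta_0)$ thus have the same Taylor series in $\eta$. Both are analytic in $\eta$, so they agree near $\eta_0$. The graph of $z(x,\cdot)$ is therefore locally a translate of an open piece of $\Sreg$ by some vector $h$. We have $h\neq0$, because side wave vectors lie outside $K$. The analytic function $\det(I-A(\xi+h))$ then vanishes on the connected set $\Sreg$, and hence on $\Sigma$. This contradicts Step 2.
\end{proof}

\subsection{Estimating the Solution}\label{sec:beams}
Let $G$ be a closed loop that satisfies \eqref{eq:robust}. We complexify, which does not change operator norms. The next lemma shows that at high frequency we may add scalar damping of any strength.

\begin{lem}\label{lem:absorb}
Let $w_\eps\in D(G)$ satisfy $\|w_\eps\|\to1$ and $(\eps G+i)w_\eps\to0$ as $\eps\to0$. Then for all $T,\kappa>0$ and $0\le V\in C_c^\infty(\Omega)$,
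\[
\limsup_{\eps\to0}\|e^{T(G-\kappa V)}w_\eps\|\le Me^{-\gamma T}.
\]
\end{lem}

\begin{proof}
Fix $y\in\R$. For small $\eps$, the bound \eqref{eq:robust} applies to $G_\eps=(1+\eps yV)^{-1}G$. The function $u(t)=e^{tG_\eps}w_\eps$ satisfies
\[
(\eps\partial_t+i)u=e^{tG_\eps}(\eps G_\eps+i)w_\eps\to0
\]
uniformly on $[0,T]$. Hence $\partial_tu=Gu-yV\eps\partial_tu=(G+iyV)u+o(1)$. Duhamel's formula gives
\[
\limsup_{\eps\to0}\|e^{T(G+iyV)}w_\eps\|\le Me^{-\gamma T}.
\]
The function $z\mapsto e^{T(G-zV)}w_\eps$ is entire. By \eqref{eq:energy} it is bounded on $\re z\ge0$, uniformly in $\eps$. Its value at $z=\kappa$ is thus the Poisson integral of its values on the imaginary axis. Fatou's lemma completes the proof.
\end{proof}

\emph{Gaussian beams.}
We recall the construction of \cite{Ral82} in the form needed here. Extend $B$ smoothly to $\R^d$ and put $\mathcal L=\partial_t+P+\kappa V$. Let $\lambda_*$ have constant multiplicity near $\xi\in\R^d$, and extend $\lambda_*$ and $\Pi_*$ holomorphically. Take a space-time segment with direction $(1,v)$, where $v=\nabla\lambda_*(\xi)$. A beam along it is a function
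\[
u=\eps^{-d/4}e^{i\phi/\eps}(a+\eps b)
\]
with smooth $a,b$ supported near the segment. On the segment $\dd\phi=(-\lambda_*(\xi),\xi)$, and $\im\phi$ is comparable to the squared distance from it. The equations
\[
\partial_t\phi+\lambda_*(\nabla\phi)=0,\qquad\Pi_*(\nabla\phi)a=a,\qquad i\bigl(\partial_t\phi+A(\nabla\phi)\bigr)b+\mathcal La=0
\]
hold to infinite order along the segment. It follows that $\|\mathcal Lu(t)\|_{L^2(\R^d)}=O(\eps)$.

On a hypersurface that crosses the segment transversally, the Taylor series of $\phi$ and $a$ may be prescribed, subject to the conditions on $\dd\phi$, on $\im\phi$ and on the range of $a$. Indeed, the equation for $b$ is solvable when $\Pi_*\mathcal La=0$. By \eqref{eq:group} this is a transport equation with principal part $\partial_t+\nabla\lambda_*\cdot\nabla$. Together with the equation for $\phi$, it determines all normal derivatives. Along the segment the spatial Hessian $H$ of $\phi$ is
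\[
H(t)=\bigl(H(t_0)^{-1}+(t-t_0)\nabla^2\lambda_*(\xi)\bigr)^{-1},
\]
so $\im H$ stays positive definite. All other Taylor coefficients solve linear differential equations, and Borel's lemma supplies $\phi$, $a$ and $b$.

On the segment put $J=\pi^{d/2}(\det\im H)^{-1/2}$ and $\alpha=J^{1/2}a$. Then $\|u(t)\|_{L^2(\R^d)}\to|\alpha(t)|$, and $\alpha(t)$ depends linearly on $\alpha(t_0)$. In the limit, the energy identity in $\R^d$ becomes
\begin{equation}\label{eq:alpha}
\frac{\dd}{\dd t}|\alpha|^2=-2\,\alpha^*(B^{sym}+\kappa V)\alpha .
\end{equation}

\emph{Reflected beams.}
Fix $\gamma_1>c_A|\partial\Omega|/|\Omega|$, and take the broken ray of Lemma~\ref{lem:ray} with the constant $M$ of \eqref{eq:robust}. Choose the initial segments of the side rays so short that they do not return to the boundary and end before time $T$. Choose $0\le V\in C_c^\infty(\Omega)$ which vanishes near the path of the broken ray and is positive somewhere on the first half of each of these segments.

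Start a beam on the first chord. At a reflection, start one beam on the next chord and one on each side ray. On $\R\times\Gamma$, give all their phases the Taylor series of the incident phase. By \eqref{eq:split}, their amplitudes $a$ have unique Taylor series on $\R\times\Gamma$ for which the sum of all amplitudes lies in $N(x)$ to infinite order. At the reflection point this gives $a^-=Ra^+$ for the beams on the two chords.

The Hessian of $\im\phi$ in space-time has the kernel $\R(1,v)$. So the flux of the associated Gaussian along $(1,v)$ is the same through every transversal hyperplane. Through $\{t=\text{const}\}$ it equals $J$. The incident and reflected Gaussians agree on the tangent plane of $\R\times\Gamma$. Hence
\[
J^-/J^+=|v^-\cdot\nu|/|v^+\cdot\nu| ,
\]
and the map $\alpha^+\mapsto\alpha^-$ has a determinant of modulus $r^{p/2}$. By \eqref{eq:alpha}, transport along a chord for a time $t$ has a determinant of modulus at least $e^{-p\beta t}$. The norm of a map between $p$-dimensional spaces is at least the $p$th root of the modulus of its determinant. So we can choose $|\alpha(0)|=1$ such that
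\begin{equation}\label{eq:final}
|\alpha(T)|\ge e^{-\beta T}\prod_ir_i^{1/2}>Me^{-(\beta+\gamma_1)T}.
\end{equation}
The beams on the chords do not depend on $\kappa$.

Continue each beam slightly beyond its reflection points and cut it off outside $\overline\Omega$. Cut each side beam off in time on the second half of its segment. There $|\alpha|\le Ce^{-c\kappa}$ by \eqref{eq:alpha}, with $C,c>0$ independent of $\kappa$. The sum $W_\eps$ of all these beams satisfies
\begin{equation}\label{eq:resid}
\limsup_{\eps\to0}\int_0^T\|\mathcal LW_\eps(t)\|_{L^2(\Omega)}\,\dd t\le Ce^{-c\kappa}.
\end{equation}

Let $g$ be the component of $W_\eps$ orthogonal to $N(x)$ on $(0,T)\times\Gamma$. It comes from the terms $\eps b$ and from remainders that vanish to infinite order. So $g=O(\eps)$ in $L^2$ and $g=O(1)$ in $H^1$. Extend $g$ constantly along the normals and cut it off at distance $\eps$ from $\Gamma$. The result is $O(\eps^{1/2})$ in $H^1((0,T)\times\Omega)$ and vanishes at $t=0$ and $t=T$. After subtracting it we have $W_\eps(t)\in\mathcal D_N$, and \eqref{eq:resid} still holds.

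\emph{Conclusion.}
The data $w_\eps=W_\eps(0)$ satisfy the hypotheses of Lemma~\ref{lem:absorb}, because $A(\nabla\phi)a=a$ at the center of the first beam. By \eqref{eq:energy}, the operators $e^{t(G-\kappa V)}$ are bounded on $[0,T]$ uniformly in $\kappa>0$. Duhamel's formula, \eqref{eq:resid} and Lemma~\ref{lem:absorb} yield
\[
|\alpha(T)|=\lim_{\eps\to0}\|W_\eps(T)\|\le Me^{-\gamma T}+Ce^{-c\kappa}.
\]
Letting $\kappa\to\infty$ and comparing with \eqref{eq:final}, we obtain $\gamma<\beta+\gamma_1$. This proves \eqref{eq:bound} when $\min_{\Sph}\lambda>0$.

Finally, let $\min_{\Sph}\lambda=0$. By (H2) there is $\xi\in\Sph\setminus Z$ with $\lambda(\xi)=0$. Since $\lambda\ge0$, we have $\nabla\lambda(\xi)=0$. A beam with this wave vector and $V=0$ stays at a fixed interior point. By \eqref{eq:alpha} and Duhamel's formula, $\|e^{TG}\|\ge e^{-\beta T}$ for all $T$. So \eqref{eq:bound} holds with $c_A=0$, and Theorem~\ref{thm:main} is proved.\hfill$\square$

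\begin{rem}
Condition (H1) cannot be omitted. Take $d=2$, $B=0$ and $A(\xi)=\operatorname{diag}(\xi_1,\xi_2,-\xi_1-\xi_2)$. Then $\min_{\mathbb S^1}\lambda>0$, so the LMI is not feasible. With zero incoming data the three components are uncoupled, and they leave $\Omega$ in a time that is bounded uniformly for $|V|\le1/2$. Here $K$ is a triangle, and its corners block the continuation in Lemma~\ref{lem:refl}. For $d=1$ the set $\Sigma$ consists of two points, which explains why that case is different.
\end{rem}

\begin{rem}
Robustness was used only to remove the side waves. If there are none, as when $n=2p$, then \eqref{eq:bound} holds for every $\gamma$ with $\|e^{tG}\|\le Me^{-\gamma t}$. We do not know whether robustness can be dropped in general.
\end{rem}

\section{Application to the Barotropic Euler Equations}\label{sec:euler}
The example in \cite{HT} is the planar barotropic Euler system, linearized at a constant state with velocity $\bar v\in\R^2$ and speed of sound $\bar a>0$. In symmetrizing variables it has $B=0$ and
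\[
A(\xi)=\begin{pmatrix}\bar v\cdot\xi&\bar a\xi_1&\bar a\xi_2\\ \bar a\xi_1&\bar v\cdot\xi&0\\ \bar a\xi_2&0&\bar v\cdot\xi\end{pmatrix}.
\]
The largest eigenvalue $\lambda(\xi)=\bar v\cdot\xi+\bar a|\xi|$ is simple, so (H1) and (H2) hold. Its minimum on the unit circle is $\bar a-|\bar v|$.

\begin{cor}
Let $\Omega\subset\R^2$ be as in Section~\ref{sec:main}. If $|\bar v|>\bar a$, local feedback achieves every robust decay rate. If $|\bar v|\le\bar a$, every robust decay rate achieved by a local feedback satisfies
\[
\gamma\le\Bigl(1+\frac{|\bar v|}{2\bar a}\Bigr)\sqrt{\bar a^2-|\bar v|^2}\;\frac{|\partial\Omega|}{|\Omega|}.
\]
\end{cor}

\begin{proof}
The supersonic case is Theorem~\ref{thm:main}(a), and in the sonic case $c_A=0$. In the subsonic case, Appendix~\ref{app} shows that $K$ is an ellipse with semi-axes
\[
s_1=\frac{\bar a}{\bar a^2-|\bar v|^2},\qquad s_2=\frac1{\sqrt{\bar a^2-|\bar v|^2}},
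\]
and that $C_0\le2\pi s_1(2+|\bar v|/\bar a)$. Insert this and $|K|=\pi s_1s_2$ into \eqref{eq:cA}.
\end{proof}

On the unit square considered in \cite{HT}, this gives $\gamma\le6\sqrt{\bar a^2-|\bar v|^2}$. The bound tends to zero as the Mach number increases to one, whereas every rate is available once it exceeds one.

\section{Summary}
For constant Jacobians in dimension $d\ge2$ that satisfy (H1) and (H2), the LMI of Herty and Thein holds exactly when static, linear, dissipative local feedback can achieve arbitrarily large robust decay rates. Otherwise all such feedback laws obey the single bound \eqref{eq:bound}. We do not claim that its constant is optimal. The theorem does not cover variable Jacobians, feedback with memory, or nonlocal laws such as the scalar integral feedback proposed in \cite{HT}.

\appendix
\section{Reflection Coefficient of the Barotropic Euler Equations}\label{app}
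Let $\mathrm{Ma}=|\bar v|/\bar a<1$. Then $\Sigma$ is the zero set of
\[
q(\xi)=\bar a^2|\xi|^2-(1-\bar v\cdot\xi)^2,
\]
and completing the square gives the semi-axes $s_1\ge s_2$. On $\Sigma$ we have $|\xi|=(1-\bar v\cdot\xi)/\bar a$. So the eigenvector $e(\xi)=(|\xi|,\xi_1,\xi_2)^T$ is an affine function of $\xi\in\Sigma$, and
\[
e(\xi)^TA(\nu)e(\xi)=\bar a^{-1}|\xi|\;\nu\cdot\nabla q(\xi).
\]
Since $q$ is quadratic, $\nu\cdot\nabla q$ takes opposite values at $\xi^+$ and $\xi^-$. If $Re(\xi^+)=\varrho\,e(\xi^-)$, it follows that $r=\varrho^2|\xi^-|/|\xi^+|$.

If $\bar v\cdot\nu\ge0$, then $F=\{0\}$ and $N=b^\perp$ for some $b\neq0$. With $h=b^Te$ we get
\[
r=\frac{h(\xi^+)^2}{h(\xi^-)^2}\,\frac{|\xi^-|}{|\xi^+|}.
\]
If $\bar v\cdot\nu<0$, then $N=\R b$. We multiply the relation $e(\xi^+)+\varrho\,e(\xi^-)\in\R b\oplus F$ by $e(\xi^\pm)^TA(\nu)$ and use the orthogonality in \eqref{eq:modes}. With $h=b^TA(\nu)e$ we get
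\[
r=\frac{h(\xi^-)^2}{h(\xi^+)^2}\,\frac{|\xi^+|}{|\xi^-|}.
\]
In both cases $h$ is a nonzero affine function on $\Sigma$.

Parametrize $\Sigma$ as an affine image of the unit circle, so that $\xi^\pm$ correspond to the angles $\pm\vartheta$ with $0<\vartheta<\pi$. Then $|\dd\eta|=l\sin\vartheta\,\dd\vartheta$, where $l\le s_1$ is half the length of $D_\nu$. The function $h$ becomes a trigonometric polynomial of degree at most one. Hence
\[
|h|=c\,|e^{i\vartheta}-z_1|\,|e^{i\vartheta}-z_2|,\qquad c>0,\quad|z_1|,|z_2|\le1 .
\]
For $|z|\le1$ we have $\int_{-\pi}^{\pi}\log|e^{i\vartheta}-z|\sin\vartheta\,\dd\vartheta=-\pi\im z$. Therefore
\[
\left|\int_{D_\nu}\log\frac{|h(\xi^+)|}{|h(\xi^-)|}\,\dd\eta\right|\le\pi s_1(|z_1|+|z_2|)\le2\pi s_1 .
\]
The same computation applies to $|\xi|=s_1(1-\mathrm{Ma}\cos(\vartheta-\vartheta_0))$. Here $z_1=z_2$ and $2|z_1|/(1+|z_1|^2)=\mathrm{Ma}$. So $|z_1|\le\mathrm{Ma}$, and the bound becomes $2\pi s_1\mathrm{Ma}$. Adding the contributions gives $C_0\le2\pi s_1(2+\mathrm{Ma})$.

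\end{document}
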